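# Asymptotic Per-Symbol Energy Conservation in Optical Fibers with Brick-Walls Filters and Three Pilot Tones

Claude

*Autonomous unpublished manuscript*

**Abstract**—A lossless nonlinear fiber with ideal distributed brick-walls filters conserves the energy of a signal, but lets this energy move in time. It is shown that pilot tones can hold the energy of every Nyquist symbol in place, in the limit of large pilot power $P$. A necessary and sufficient condition is derived for Sidon-spaced tones that are separated from the data and have a stationary beat pattern. The least number of such tones is three, and all three-tone designs are determined. For a golden-ratio design and fixed signal energy, the fluctuation averaged over symbol positions is $O(\log^5P/P)$, which is optimal up to the logarithm. With sufficiently narrow pilot channels, the bound extends, up to a noise term, to arbitrarily long periodic blocks of Gaussian symbols with distributed noise. The rate of symbol-by-symbol energy detection then grows logarithmically with the total launch power.

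**Index Terms**—Optical Kerr effect, Cross-phase modulation, Energy conservation, Nyquist pulses, Pilot tones

## I. Introduction

García, Ghozlan, and Kramer [1] studied the Nonlinear Schrödinger Equation (NLSE) with a distributed brick-walls filter. They showed that every channel keeps its energy exactly when the channels obey a Sidon condition, as in [2], and that $N$ such channels of equal width fill asymptotically at most $1/(2N)$ of the spectrum. They suggested that amplitude modulation rates might then grow with power, but could not conclude this because their energies are integrals over all time.

We ask whether the symbols within a channel can be decoupled in the way that the channels are. The answer is yes, in the limit of strong pilot tones. The means is cross-phase modulation (XPM), the interaction that Sidon spacing leaves in place. Suppose that the tones beat at two frequencies whose sum is the width of the data channel. The filter then joins the two spectral shifts into one cyclic shift, whose eigenfunctions are the sinc pulses, so each symbol acquires its own propagation constant. Four distinct sinc pulses do not mix, and these constants need only be distinct and avoid three-term arithmetic progressions.

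For the lossless model and the stationary pilots of Section II, we prove that this mechanism is also necessary, and that it requires three tones. We then bound the remaining fluctuations for finite-energy signals, and for long noisy Gaussian blocks with sufficiently narrow pilot channels.

Confining pulses by XPM is an established idea [3], [4]. The closest work is [5], which shows numerically that a quasi-periodic support wave localizes a weak signal obeying a linear equation. We treat a nonlinear signal with a full set of Nyquist pulses, and we give proofs. Rigorous results on lattices with strong random or quasi-periodic potentials, such as [6], [7], reach longer time scales than ours but assume short-range coupling. The couplings created by a brick-walls filter decay as $1/r$ and are not summable. We borrow the standard idea of correcting a local energy by an approximate solution of a Poisson equation, as in [6]. Rates that grow with power are known for the per-sample dispersion-free model [8], and for a split-step model with fixed input dimension and no filters [9]. Our rate holds with dispersion, at bounded bandwidth, and as the block length tends to infinity.

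Section II introduces the model and the pilots. Section III derives the condition for per-symbol energy conservation and solves it for three tones. Section IV treats fluctuations, noise, and rates. Section V summarizes and lists open problems.

## II. System Model

We use the model of [1] with no loss in the passband. Units are chosen so that the data bandwidth and the nonlinear coefficient equal $1$. The field obeys

$$\partial_zq=jDq+j\Pi\left(|q|^2q\right)\tag{1}$$

where $\Pi$ is the brick-walls filter, and $D$ multiplies the spectrum at frequency $f$ by $d(f)=2\pi^2\beta_2f^2$. The dispersion coefficient $\beta_2$ is any real number.

The passband consists of the data channel $\mathcal W_0=[-1/2,1/2]$ and a pilot band $\mathcal P$, with filters $\Pi_0$ and $\Pi_{\mathcal P}$. We impose the condition of [1] on these two sets:

$$\mathcal W_0+\mathcal W_0,\quad\mathcal W_0+\mathcal P,\quad\mathcal P+\mathcal P\quad\text{are pairwise disjoint.}\tag{2}$$

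Writing $q=u+p$ with $u=\Pi_0q$, we obtain

$$\partial_zu=jDu+j\Pi_0\left((|u|^2+2|p|^2)u\right)\tag{3}$$

$$\partial_zp=jDp+j\Pi_{\mathcal P}\left((|p|^2+2|u|^2)p\right).\tag{4}$$

The pulses $\psi_m(t)=\operatorname{sinc}(t-m)$, $m\in\mathbb Z$, are an orthonormal basis of the data channel. The $m$-th *symbol* is the coefficient $u_m(z)=u(z,m)$, and its energy is $E_m(z)=|u_m(z)|^2$.

Until Section IV-B, the signal $u$ has finite energy and $\mathcal P=\{f_1,\ldots,f_K\}$ consists of vanishingly thin channels, as in [1, Sec. IV-B]. The $f_i$ form a Sidon set, i.e., their nonzero differences are distinct. The term $|u|^2p$ has no spectral lines and drops out of (4). A tone of power $P_i$ then keeps its power, and its phase turns at the rate $d(f_i)+2M-P_i$, where $M=\sum_iP_i$. The beat pattern $|p|^2$ is independent of $z$ exactly when these rates agree. We therefore launch

$$p_\circ(t)=\sum_{i=1}^K\sqrt{P+d(f_i)}\;e^{j(2\pi f_it+\theta_i)}\tag{5}$$

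with fixed phases $\theta_i$ and large $P$. With $\mu=2M-P$, we have

$$Dp_\circ+\Pi_{\mathcal P}\left(|p_\circ|^2p_\circ\right)=\mu p_\circ.\tag{6}$$

Let $V(\nu)=e^{j(\theta_i-\theta_k)}$ if $\nu=f_i-f_k\ne0$, and $V(\nu)=0$ otherwise. Let $T_\nu u=\Pi_0(e^{j2\pi\nu t}u)$, which vanishes for $|\nu|\ge1$. Equation (3) becomes

$$\partial_zu=j(2M+PT)u+jY(u)\tag{7}$$

where

$$T=2\sum_{0<|\nu|<1}V(\nu)T_\nu,\qquad Y(u)=Bu+\Pi_0\left(|u|^2u\right).\tag{8}$$

The Hermitian operator $B$ is $D$ plus a finite combination of the $T_\nu$. Its coefficients are bounded in $P$, because the product of two amplitudes in (5) is $P+O(1)$. Integration by parts in frequency shows that its entries in the basis $\psi_m$ satisfy

$$\|B\|\le C,\qquad|B_{mk}|\le Cw_{m-k},\qquad w_r\triangleq\frac1{1+|r|}.\tag{9}$$

Throughout, $C$ denotes constants that depend only on $\beta_2$, the $f_i$, and the noise level introduced later. A bar denotes complex conjugation, and logarithms are natural.

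Signals in $\mathcal W_0$ satisfy $\sup_t|u|^2\le\int|u|^2dt$, so $Y$ is Lipschitz on bounded subsets of $L^2$, uniformly in $P$. Equation (7) conserves $\sum_mE_m$ and thus has a unique global solution.

**Definition 1.** The system is *symbol-decoupled* if, for every finite-energy launch signal, every $m$, and every length $L$, we have

$$\lim_{P\to\infty}\ \max_{0\le z\le L}|E_m(z)-E_m(0)|=0.$$

## III. Energy Conservation per Symbol

### A. Four-Wave Mixing between Symbols

**Lemma 1.** *If $y$ is a product of four finite-energy signals in $\mathcal W_0$, then*

$$\int y(t)\,dt=\sum_{a\in\mathbb Z}\left[y(a)+\frac{y''(a)}{4\pi^2}\right].\tag{10}$$

*In particular, a product of four distinct pulses $\psi_m$ has integral zero. For distinct $a,b,c$, we have*

$$\int\psi_a^2\psi_b\psi_c\,dt=\frac{(-1)^{b+c}}{2\pi^2(a-b)(a-c)},\qquad\int\psi_a^3\psi_c\,dt=\frac{(-1)^{a+c+1}}{2\pi^2(a-c)^2}.\tag{11}$$

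*Proof.* The functions $y$ and $y''$ are integrable and band-limited, and the continuous transform $\hat y$ vanishes for $|f|\ge2$. Poisson summation gives

$$\sum_ay(a)=\hat y(0)+\hat y(1)+\hat y(-1),\qquad\sum_ay''(a)=-4\pi^2\left[\hat y(1)+\hat y(-1)\right].$$

This proves (10). A product of four distinct pulses has at least a triple zero at each integer. For (11), use $\psi_c'(a)=(-1)^{a+c}/(a-c)$ and $\psi_c''(a)=-2(-1)^{a+c}/(a-c)^2$. ∎

The samples of $Y$ are $Y_m=\partial H/\partial\bar u_m$, where $H=\int(\bar uBu+\frac12|u|^4)\,dt$. Lemma 1 gives

$$\int|u|^4dt=\sum_a\left[|u_a|^4+\frac{2|u_a|^2|u'(a)|^2+\Re\left\{|u_a|^2\bar u_au''(a)+\bar u_a^2u'(a)^2\right\}}{\pi^2}\right].\tag{12}$$

Both $u'(a)$ and $u''(a)$ are combinations of the $u_{a+r}$ with coefficients bounded by $Cw_r$, and $u_a$ does not appear in $u'(a)$. Thus $H$ is a sum of *terms* $X$, each of which is a coefficient times one of the following monomials.

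| Type | Monomial | Weight $w_X$ |
|---|---|---|
| 1 | $u_{a+r}\bar u_a$ | $w_r$ |
| 2 | $u_a\bar u_au_{a+r}\bar u_{a+s}$ | $w_rw_s$ |
| 3 | $\bar u_a^2u_{a+r}u_{a+s}$ or its conjugate, $r,s\ne0$ | $w_rw_s$ |

There is one term for each choice of indices, and its coefficient has modulus at most $Cw_X$. The list of terms is closed under conjugation.

Let $\ell_X(k)$ be the exponent of $u_k$ in $X$ minus the exponent of $\bar u_k$. Fix a range $R\ge1$. A term with $\ell_X(m)\ne0$ is *near* if its offsets $r,s$ are at most $R$ in modulus, and *far* otherwise. Let $\mathcal N_m$ be the finite set of near terms for symbol $m$.

### B. A Corrected Symbol Energy

**Lemma 2.** *Suppose that $T\psi_k=\lambda_k\psi_k$ for all $k$. Define*

$$\Delta_X=\sum_k\ell_X(k)\lambda_k,\qquad\kappa_m=R^{-1/4}+\sum_{X\in\mathcal N_m}\frac{w_X}{1+P|\Delta_X|}.\tag{13}$$

*If $S\ge1$ and the launch energy is at most $S$, then*

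$$|E_m(z)-E_m(0)|\le C(1+z)S^3\kappa_m.\tag{14}$$

*Proof.* Write $\partial_k=\partial/\partial u_k$. Let $\mathcal L_0$ and $\mathcal L_1$ be the derivatives along the first and second terms of (7). We have $\mathcal L_0E_m=0$, $\mathcal L_0X=jP\Delta_XX$, and

$$\mathcal L_1E_m=2\Re\{j\bar u_mY_m\}=-j\sum_X\ell_X(m)X=F_m^{\rm near}+F_m^{\rm far}.$$

Define the real polynomial

$$G_m=-j\sum_{X\in\mathcal N_m}\frac{\ell_X(m)X}{1+jP\Delta_X}.$$

Then $\mathcal L_0G_m=F_m^{\rm near}-G_m$, so that

$$(\mathcal L_0+\mathcal L_1)(E_m-G_m)=F_m^{\rm far}+G_m-2\Re\Big\{j\sum_kY_k\,\partial_kG_m\Big\}.\tag{15}$$

The polynomial $G_m$ has degree at most four, and the moduli of its coefficients sum to at most $C\kappa_m$. Since $|u_k|^2\le S$ and $|Y_k|\le CS^{3/2}$, the last two terms of (15) are bounded by $CS^3\kappa_m$.

For the far terms, fix the type and which of $a,a+r,a+s$ equals $m$. The remaining indices determine the offsets, so the squared moduli of the monomials sum to at most $S^4$. The squared weights sum to at most $C/R$. The Cauchy–Schwarz inequality gives absolute convergence and $|F_m^{\rm far}|\le CS^2R^{-1/2}$. Integrating (15) proves (14). ∎

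### C. Conditions for Per-Symbol Energy Conservation

**Theorem 3.** *The system of Section II is symbol-decoupled if and only if*

$$V(\nu)=V(\nu-1),\qquad0<\nu<1\tag{16}$$

*and the levels $\lambda_m=2\sum_{0<\nu<1}V(\nu)e^{j2\pi\nu m}$ satisfy*

$$\lambda_b+\lambda_c\ne2\lambda_a\quad\text{unless }a=b=c.\tag{17}$$

*Proof.* For $0<\nu<1$, the operator $T_\nu+T_{\nu-1}$ shifts the spectrum cyclically within $\mathcal W_0$, and therefore multiplies $u_m$ by $e^{j2\pi\nu m}$. Hence (16) implies $T\psi_m=\lambda_m\psi_m$. The levels are then real, because $T$ is Hermitian.

Suppose that (16) and (17) hold. The choice $b=c$ shows that the levels are distinct. For $X\in\mathcal N_m$, the number $\Delta_X$ is either a difference of two distinct levels or $\pm(\lambda_{a+r}+\lambda_{a+s}-2\lambda_a)$. It is therefore nonzero, and $\kappa_m\to R^{-1/4}$ as $P\to\infty$. As $R$ is arbitrary, Lemma 2 proves decoupling.

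Conversely, suppose that the system is symbol-decoupled, and launch $\psi_0$. Duhamel's formula gives

$$\left\|e^{-2jMz}u(z)-e^{jzPT}\psi_0\right\|\le Cz.$$

Setting $z=x/P$ and letting $P\to\infty$, we find that $e^{jxT}\psi_0$ is a multiple of $\psi_0$ for every $x\ge0$. Thus $\psi_0$ is an eigenvector of $T$, and the spectrum of $T\psi_0$ is constant on $\mathcal W_0$. By (8), this spectrum jumps by $2[V(\nu)-V(\nu-1)]$ at $f=\nu-1/2$. This proves (16).

Now launch a combination of the pulses in a finite index set $J$. The variables $\tilde u_k=e^{-j(2M+P\lambda_k)z}u_k$ are Lipschitz in $z$, uniformly in $P$. By decoupling and conservation of the total energy, the energy outside $J$ tends to zero uniformly on $[0,1]$. For $c\notin J$ and $z\le1$, integration of (7) therefore gives

$$\lim_{P\to\infty}\int_0^ze^{-j(2M+P\lambda_c)x}\,Y_c\Big(\sum_{k\in J}u_k(x)\psi_k\Big)\,dx=0.\tag{18}$$

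If (17) fails, there are two cases.

- *Case 1) $\lambda_a=\lambda_c$ for some $a\ne c$.* Take $J=\{a\}$. The integrand is $(B_{ca}+h|\tilde u_a|^2)\tilde u_a$, where $h\ne0$ by (11). Choose $u_a(0)$ so large that its modulus at $x=0$ is at least $1$ for all $P$.
- *Case 2) The levels are distinct, and $\lambda_b+\lambda_c=2\lambda_a$ for distinct $a,b,c$.* Launch $\psi_a+\psi_b$. The integrand contains $h\tilde u_a^2\overline{\tilde u_b}$, where $h\ne0$ by (11). Each other summand is a bounded, uniformly Lipschitz function times $e^{jP\Delta x}$, with $\Delta$ equal to $\lambda_a-\lambda_c$, $\lambda_b-\lambda_c$, or $3(\lambda_b-\lambda_a)$. These numbers are nonzero, so the corresponding integrals are $O(1/P)$.

In both cases, the remaining integrand is uniformly Lipschitz and starts bounded away from zero. For a small $z$ independent of $P$, its integral stays bounded away from zero. This contradicts (18). ∎

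**Remark 1.** A Sidon condition would require all pairwise sums of levels to be distinct. Condition (17) is weaker because four distinct symbols do not mix.

### D. Three-Tone Systems

**Theorem 4.** *A system of Section II with fewer than three tones is not symbol-decoupled. A system with three tones $f_1<f_2<f_3$ is symbol-decoupled if and only if*

1. *$f_3-f_1=1$ and $\theta_3=\theta_1$ modulo $2\pi$;*
2. *$\varphi=f_2-f_1$ is irrational; and*
3. *$\theta=\theta_2-\theta_1$ is such that (17) holds for*

$$\lambda_m=4\cos(2\pi\varphi m+\theta).\tag{19}$$

*For each irrational $\varphi$, the last condition excludes only countably many $\theta$.*

*Proof.* Consider a symbol-decoupled system. If no beat frequency in $(0,1)$ is irrational, then $\lambda_m$ is periodic and (17) fails. Hence there is an irrational beat frequency $\nu\in(0,1)$. By (16), $1-\nu$ is another one, so there are at least three tones.

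With exactly three tones, the third positive difference is $1$ or $|1-2\nu|$. In the second case, (16) must pair this difference with itself, since the other two are paired with each other. This gives $|1-2\nu|=1/2$, which is impossible. Thus $f_3-f_1=1$ and $\varphi$ is irrational. For such frequencies, (16) is equivalent to $\theta_3=\theta_1$, and the levels are (19). Theorem 3 now gives both directions.

Finally, let $\zeta=e^{j2\pi\varphi}$. We have

$$\lambda_b+\lambda_c-2\lambda_a=4\Re\left\{e^{j\theta}(\zeta^b+\zeta^c-2\zeta^a)\right\}.$$

The points $\zeta^m$ are distinct and lie on a circle, so the last factor vanishes only if $a=b=c$. Every other triple excludes two values of $\theta$ modulo $2\pi$. ∎

## IV. Energy Fluctuations between Symbols

From now on, we use

$$(f_1,f_2,f_3)=(2,\,2+\varphi,\,3),\qquad\varphi=\frac{\sqrt5-1}2,\qquad(\theta_1,\theta_2,\theta_3)=(0,\theta,0)\tag{20}$$

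where $\theta$ is arbitrary. These tones satisfy (2). We also set $R=P^4$.

### A. Signals of Finite Energy

**Lemma 5.** *For the design (20), we have $\kappa_m=\kappa(\theta+2\pi\varphi m)$, where $\kappa$ is a continuous $2\pi$-periodic function whose mean is at most $C\log^5P/P$.*

*Proof.* For $X\in\mathcal N_0$, let $\rho_X=\sum_k\ell_X(k)\zeta^k$. By (13) and (19), the function is

$$\kappa(x)=\frac1P+\sum_{X\in\mathcal N_0}\frac{w_X}{1+4P\,|\Re\{e^{jx}\rho_X\}|}.\tag{21}$$

The mean of $1/(1+A|\cos x|)$ is at most $\int_0^1dy/(1+Ay)=\log(1+A)/A$. Since $|\rho_X|\le4$, it suffices to prove

$$\sum_{X\in\mathcal N_0}\frac{w_X}{|\rho_X|}\le C\log^4R.\tag{22}$$

For $r\ge1$, the distance from $r\varphi$ to the integers is at least $1/(3r)$, so $|\zeta^r-1|\ge1/r$. The points $1,\zeta,\ldots,\zeta^Q$ are thus separated by at least $1/Q$, which gives $\sum_{r=1}^Q|\zeta^r-1|^{-1}\le CQ\log(2Q)$. Summing over dyadic ranges, we obtain

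$$\sum_{0<|r|\le2R}\frac{w_r}{|\zeta^r-1|}\le C\log^2R.\tag{23}$$

Each choice of type and offsets occurs a bounded number of times in $\mathcal N_0$. We treat the types separately.

- *Type 1)* Here $|\rho_X|=|\zeta^r-1|$, and (23) applies directly.
- *Type 2)* Here $|\rho_X|=|\zeta^k-1|$ with $k=r-s\ne0$. One of $|r|,|s|$ is at least $|k|/2$, so the weights with a given $k$ sum to at most $Cw_k\log R$. The contribution is at most $C\log^3R$.
- *Type 3)* Here
$$|\rho_X|\ge\Re\{2-\zeta^r-\zeta^s\}=\tfrac12|\zeta^r-1|^2+\tfrac12|\zeta^s-1|^2\ge|\zeta^r-1|\,|\zeta^s-1|.$$
The contribution is at most a constant times the square of (23).

This proves (22). ∎

**Theorem 6.** *For the design (20), let $\varepsilon_m$ be the supremum of $|E_m(z)-E_m(0)|$ over $0\le z\le L$ and all launch signals of energy at most $S$. For $L,S\ge1$ and large $P$, we have*

$$\limsup_{n\to\infty}\frac1{2n+1}\sum_{|m|\le n}\varepsilon_m\le CLS^3\,\frac{\log^5P}P.\tag{24}$$

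*If $S$ exceeds a constant, then also $\varepsilon_m\ge1/(CP)$ for every $m$.*

*Proof.* Lemmas 2 and 5 and the equidistribution of $m\varphi$ modulo $1$ give (24).

For the lower bound, launch $x\psi_{m+1}+j\psi_m$ with $x\ge1$. By (11), we have $E_m'(0)=2\Re\{Y_m\}=x^3/\pi^2+O(x^2)$, uniformly in $m$ and $P$. Fix $x$ so that $E_m'(0)\ge1$. The derivative $E_m'=2\Re\{j\bar u_mY_m\}$ is Lipschitz in $u$, and $\|\partial_zu\|\le CP$. Hence $E_m'\ge1/2$ over a distance $1/(CP)$. ∎

### B. Long Blocks with Distributed Noise

Theorem 6 depends on the total energy, which grows with the number of symbols. We now replace it by the energy per symbol. We also include noise, the action of the data on the pilots, and pilot channels of positive width.

We use a periodic block model, as in [10], and scale the fiber length to $1$. The period $n$ is a large odd integer, so $\mathcal W_0$ contains $n$ points of the frequency grid $\mathbb Z/n$. Replace $\varphi$ by the nearest grid point $\varphi_n$. For $0\le\epsilon\le1/4$, let $\mathcal P$ be the set of grid points within $\epsilon/2$ of the three tones. It has $\delta n$ points, where $\delta\le3\epsilon+3/n$. The choice $\epsilon=0$ gives pure tones.

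Condition (2) still holds. So does (6), because the new frequencies in $|p_\circ|^2p_\circ$ are more than $1/5$ away from the tones.

Noise is added to (1) as follows. Each Fourier coefficient in the passband receives an independent circular Wiener process of variance $\sigma^2z/n$, where $\sigma\ge0$. Each symbol thus receives independent noise of variance $\sigma^2z$.

The launch signal is $p_\circ$ plus independent circular Gaussian Fourier coefficients of variance $S/n$ on the whole passband. The symbols $u_m(0)$ are then independent circular Gaussians of variance $S\ge1$, and the pilot channels carry a dither of power $\delta S$. Define

$$S_z=S+\sigma^2z,\qquad p_z=p_\circ\exp\Big(j\int_0^z(\mu+2S_x)\,dx\Big).$$

In this subsection, $\langle y\rangle=\mathbb E\,\frac1n\int_0^ny\,dt$ and $\|y\|_r=\langle|y|^r\rangle^{1/r}$. The notation $o(1)$ refers to the joint limit $n\to\infty$, $\epsilon\to0$ with $P$ and $S$ fixed, and is uniform in $z\in[0,1]$. No relation between $n$ and $\epsilon$ is required. Constants $C'$ may depend on $P$ and $S$.

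**Lemma 7.** *For each $z\in[0,1]$, the field $(u,p)$ at $z$ can be coupled with a signal $g$ in $\mathcal W_0$, whose symbols are independent circular Gaussians of variance $S_z$, so that*

$$\|u-g\|_4+\|p-p_z\|_4=o(1).\tag{25}$$

*Proof.* We combine a relative entropy argument, in the spirit of [11], with the balance of the Hamiltonian.

*Step 1) The coupling.* The noiseless flow is Hamiltonian and preserves volume. By (3) and (4), it conserves the energies of $u$ and $p$ separately. It therefore preserves every law under which $u$ and $p$ are independent, centered, white Gaussian signals. The noise only increases the variances of such a law. By splitting into small steps, the noisy flow acts on such a law just as the noise does.

Take such a reference law, with initial variance $S/n$ per data coefficient and $1/(\delta n)$ per pilot coefficient. The relative entropy of the launch law with respect to it is

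$$\mathcal D=\delta n\left[\log\frac1{\delta S}-1+M+\delta S\right]=n\cdot o(1).$$

By data processing, the law of $u(z)$ has relative entropy at most $\mathcal D$ with respect to the law of $g$. Talagrand's Gaussian transportation inequality [12] then provides a coupling with $\mathbb E\sum_m|u_m-g_m|^2\le S_z\mathcal D$. Hence

$$\|u-g\|_2=o(1).\tag{26}$$

Each Fourier coefficient of $|g|^2-S_z$ has second moment at most $S_z^2/n$, and $\mathcal P-\mathcal P$ has at most $6\delta n$ points. For any random signal $y$ with spectrum in $\mathcal P-\mathcal P$, possibly dependent on $g$, it follows that

$$\left|\langle(|g|^2-S_z)y\rangle\right|\le S_z\sqrt{6\delta}\,\|y\|_2.\tag{27}$$

*Step 2) The Hamiltonian.* Let $\mathcal H(q)=\langle\bar qDq+\frac12|q|^4\rangle$, and let $\tau$ be the sum of $d(f)/n$ over the passband. Itô's formula gives

$$\|u\|_2^2=S_z,\qquad\|p\|_2^2=M+\delta S_z,\qquad\frac d{dz}\mathcal H(q)=\sigma^2\tau+2\sigma^2(1+\delta)\|q\|_2^2.$$

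Computing the value at $z=0$ and integrating, we get

$$\mathcal H(q)=\mathcal H(p_\circ)+\tau S_z+2(1+\delta)S_zM+(1+\delta)^2S_z^2.$$

By (2), this implies

$$\mathcal H(u)+\mathcal H(p)+2\langle|u|^2|p|^2\rangle=\mathcal H(g)+\mathcal H(p_\circ)+2S_zM+o(1).\tag{28}$$

In particular, $\|u\|_4$ and $\|p\|_4$ are at most $C'$. Interpolation with (26) gives $\|u-g\|_3=o(1)$.

*Step 3) Lower bounds on the terms of (28).* For complex $x$ and $y$, we have

$$|x+y|^4\ge|x|^4+4|x|^2\Re\{\bar xy\}+\tfrac13|y|^4.$$

Indeed, with $a=\Re\{\bar xy\}$, the difference of the two sides is at least $6(a+|y|^2/3)^2$. Let $v=p-p_z$. Using (26) and (6), respectively, we obtain

$$\mathcal H(u)\ge\mathcal H(g)+\tfrac16\|u-g\|_4^4-o(1)$$

$$\mathcal H(p)\ge\mathcal H(p_\circ)+2\mu\Re\langle\bar p_zv\rangle-C\|v\|_2^2+\tfrac16\|v\|_4^4.$$

The pilot energy gives $2\Re\langle\bar p_zv\rangle=\delta S_z-\|v\|_2^2$. Hölder's inequality and (27) give

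$$\langle|u|^2|p|^2\rangle\ge\langle|g|^2|p|^2\rangle-2\|g\|_6\|u-g\|_3\|p\|_4^2=S_zM-o(1).$$

Substituting these bounds in (28) yields

$$\|u-g\|_4^4+\|v\|_4^4\le C'\|v\|_2^2+o(1).\tag{29}$$

*Step 4) The pilots.* The signal $p_z$ solves (4) with $|u|^2$ replaced by $S_z$. Therefore,

$$\frac d{dz}\|v\|_2^2=\sigma^2\delta-2\Im\left\langle\bar vp_z\left(|p|^2-|p_z|^2\right)\right\rangle-4\Im\left\langle\bar vp_z\left(|u|^2-S_z\right)\right\rangle.$$

Since $p_z$ is bounded, the middle term is at most $C'(\|v\|_2^2+\|v\|_4^4)$. Replacing $u$ by $g$ changes the last term by at most

$$C'\|v\|_4\,\|u-g\|_2\,(\|u\|_4+\|g\|_4)=o(1).$$

After this replacement, the term is $o(1)$ by (27). By (29), the derivative is thus at most $C'\|v\|_2^2+o(1)$. The initial value is $\delta S$, so Gronwall's inequality gives $\|v\|_2=o(1)$. Now (29) proves (25). ∎

**Theorem 8.** *In the block model above, for $S\ge1$ and large $P$, we have*

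$$\limsup_{n\to\infty,\ \epsilon\to0}\ \frac1n\sum_{m=1}^n\mathbb E\left|E_m(1)-E_m(0)-\sigma^2\right|\le\sqrt{2\sigma^2S+\sigma^4}+CS^3\,\frac{\log^5P}P.\tag{30}$$

*Proof.* Read indices modulo $n$, with offsets in $(-n/2,n/2)$. The cyclic shift identity and (12) hold with the same proofs. The coefficient bounds $Cw_r$ follow by summation by parts, and $u_a$ is absent from $u'(a)$ because the data frequencies are symmetric. Thus (15) remains valid.

For fixed $P$, the function (21) formed with $\varphi_n$ converges uniformly to $\kappa$. The reduced denominator of $\varphi_n$ tends to infinity, so $\frac1n\sum_m\kappa_m$ is a Riemann sum with vanishing mesh. Lemma 5 gives

$$\frac1n\sum_m\kappa_m\le C\,\frac{\log^5P}P+o(1).\tag{31}$$

*Step 1) Estimates for the Gaussian signal.* Evaluate all polynomials at $g$. The root mean squares of $G_m$, $\sum_k|\partial_kG_m|$, and $\sum_k|\partial_k\bar\partial_kG_m|$ are at most $CS^2\kappa_m$, $CS^{3/2}\kappa_m$, and $CS\kappa_m$, respectively. We have $\mathbb E|(Bg)_k|^2\le\|B\|^2S_z$. By stationarity, each sample of $\Pi_0(|g|^2g)$ has second moment at most $\|g\|_6^6$. Hence $\mathbb E|Y_k|^2\le CS^3$.

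Monomials with different vectors $\ell_X$ are orthogonal. Among the terms of Types 1 and 3, each vector occurs a bounded number of times. Their contribution to $F_m^{\rm far}$ thus has root mean square at most $CS^2R^{-1/2}$.

For Type 2, fix whether $m=a+r$ or $m=a+s$. Terms with different $r-s$ are then orthogonal. Let $w^R$ be the restriction of $w$ to $|r|>R$. By Young's inequality, the root mean square of this contribution is at most

$$CS^2\|w*w^R\|_{\ell^2}\le CS^2\|w\|_{\ell^{4/3}}\|w^R\|_{\ell^{4/3}}\le CS^2R^{-1/4}.$$

The right side of (15), evaluated at $g$, therefore has expected modulus at most $CS^3\kappa_m$.

*Step 2) Comparison of the drifts.* Let $b_k(u,p)$ be the $k$-th sample of the right side of (3). For any periodic $y$, we can write $\sum_k|(\Pi_0y)(k)|=\int_0^ny\bar\xi\,dt$, where $\xi$ is a signal in $\mathcal W_0$ with samples of modulus one. Parseval's formula gives $\sum_a(|\xi'(a)|^2+|\xi''(a)|^2)\le Cn$, so (12) gives $\int_0^n|\xi|^4dt\le Cn$. Therefore,

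$$\frac1n\sum_k\mathbb E|(\Pi_0y)(k)|\le C\|y\|_{4/3}.$$

Apply this to $y=(|u|^2+2|p|^2)u-(|g|^2+2|p_z|^2)g$. Lemma 7, Hölder's inequality, and the boundedness of $D$ on the passband yield

$$\frac1n\sum_k\mathbb E|b_k(u,p)-b_k(g,p_z)|=o(1).\tag{32}$$

*Step 3) Itô's formula with a cutoff.* Let $\chi$ be a smooth, compactly supported function equal to $1$ on $[0,1]$. For $\Lambda\ge1$, define

$$\Phi_m=(E_m-G_m)\,\chi\Big(\Lambda^{-1}\sum_{|k-m|\le2R}|u_k|^2\Big).$$

For fixed $P$ and $\Lambda$, this function depends on a bounded number of symbols. It is bounded together with its first three derivatives, uniformly in $m$ and $n$. Itô's formula gives

$$\Phi_m(u(1))-\Phi_m(u(0))=\int_0^1\mathcal A_m(u,p)\,dz+Z_m,\qquad\mathbb EZ_m^2=2\sigma^2\int_0^1\mathbb E\,\Gamma_m(u)\,dz\tag{33}$$

where

$$\mathcal A_m=2\Re\Big\{\sum_kb_k\,\partial_k\Phi_m\Big\}+\sigma^2\sum_k\partial_k\bar\partial_k\Phi_m,\qquad\Gamma_m=\sum_k|\partial_k\Phi_m|^2.$$

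We have $\mathbb E|b_k(g,p_z)|^2\le C'$. By (26) and (32), replacing $(u,p)$ by $(g,p_z)$ changes each of $\mathcal A_m$, $\Gamma_m$, and $E_m-\Phi_m$ by an amount whose expected modulus, averaged over $m$, is $o(1)$.

At $g$, the cutoff acts on an event whose probability tends to zero as $\Lambda\to\infty$. By Gaussian moment bounds and Cauchy–Schwarz, its effect on each expectation below tends to zero uniformly in $m$, $n$, and $z$. Since $b(g,p_z)$ is the right side of (7), Step 1 gives

$$\mathbb E|\mathcal A_m(g,p_z)-\sigma^2|+\mathbb E|(E_m-\Phi_m)(g)|\le CS^3\kappa_m+\eta$$

$$\left(\mathbb E\,\Gamma_m(g)\right)^{1/2}\le\sqrt{S_z}+CS^3\kappa_m+\eta$$

where $\eta\to0$ as $\Lambda\to\infty$. The inequalities of Minkowski and Jensen now give

$$\frac1n\sum_m\mathbb E|Z_m|\le\Big(2\sigma^2\int_0^1S_z\,dz\Big)^{1/2}+\frac{CS^3}n\sum_m\kappa_m+C\eta+o(1).$$

Insert these bounds in (33) and use (31). Taking the limit in $n$ and $\epsilon$, and then letting $\Lambda\to\infty$, proves (30). ∎

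**Remark 2.** The first term on the right of (30) is the root mean square of $E_m(1)-E_m(0)-\sigma^2$ in a fiber with noise only. All effects of dispersion and nonlinearity are contained in the second term.

### C. Rates with Symbol-by-Symbol Energy Detection

Consider a receiver that measures only $E_m(1)$ and decodes each position $m$ separately, with coding across independent blocks. Its rate in nats per symbol is

$$I_{n,\epsilon}=\frac1n\sum_{m=1}^nI\big(E_m(0);E_m(1)\big).$$

**Theorem 9.** *In the block model of Section IV-B, let $\sigma>0$ and $P=S^{5/2}\log^6S$. As $S\to\infty$, we have*

$$\liminf_{n\to\infty,\ \epsilon\to0}I_{n,\epsilon}\ge\frac12\log\frac S{8\sigma^2}-O\left(\frac1{\log S}\right).\tag{34}$$

*The right side is asymptotic to $\frac15\log P_{\rm tot}$, where $P_{\rm tot}=M+S$ is the launch power including the pilots.*

*Proof.* The energy $E_m(0)$ is exponential with mean $S$, so its differential entropy is $\log(eS)$. A real random variable with mean modulus $a$ has entropy at most $\log(2ea)$. Hence

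$$I\big(E_m(0);E_m(1)\big)\ge\log\frac S{2\,\mathbb E|E_m(1)-E_m(0)-\sigma^2|}.$$

Average over $m$, and apply Jensen's inequality and (30). The second term of (30) is $O(\sqrt S/\log S)$, which proves (34). Finally, $P_{\rm tot}=3P+S+O(1)$. ∎

**Remark 3.** A linear, dispersion-free link with energy detection has capacity $\frac12\log(S/(2\sigma^2))$, up to a term that vanishes for large $S$ [13]. The bound (34) is asymptotically one bit below this value at the same data power. With pure tones, one filter serves all powers. With $\epsilon>0$, the width must be small depending on $P$, and we have not quantified this dependence.

**Remark 4.** The symbol positions can be divided among $N$ synchronized users who share the pilots and do not cooperate in coding or detection. The data channel fills $2/7$ of the band spanned by $\mathcal W_0$ and the tones (20), for every $N$. The Sidon systems of [1] fill about $1/(2N)$, but their conservation law is exact and needs no pilot power.

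## V. Conclusion

We have characterized the stationary Sidon pilot patterns for which a lossless brick-walls fiber conserves the energy of every Nyquist symbol as the pilot power grows. The smallest such patterns have three tones, with the outer two one symbol rate apart. With sufficiently narrow pilot channels, the effect persists on average in long Gaussian blocks with distributed noise. Amplitude modulation rates then grow with the launch power, as anticipated in [1] for systems without pilots.

The analysis relies on ideal distributed filters and on pilots much stronger than the data. We do not know whether the factor $1/5$ in Theorem 9 can be improved. Lumped filters, residual loss, and the simultaneous decoupling of symbols in several data channels are left for future work.

## References

[1] J. García, H. Ghozlan, and G. Kramer, "Energy conservation in optical fibers with distributed brick-walls filters," *J. Lightw. Technol.*, vol. 36, 2018, arXiv:1707.05018.

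[2] F. Forghieri, R. W. Tkach, A. R. Chraplyvy, and D. Marcuse, "Reduction of four-wave mixing crosstalk in WDM systems using unequally spaced channels," *IEEE Photon. Technol. Lett.*, vol. 6, 1994.

[3] A. Shipulin, G. Onishchukov, and B. A. Malomed, "Suppression of soliton jitter by a copropagating support structure," *J. Opt. Soc. Am. B*, vol. 14, 1997.

[4] B. W. Plansinis, W. R. Donaldson, and G. P. Agrawal, "Cross-phase-modulation-induced temporal reflection and waveguiding of optical pulses," *J. Opt. Soc. Am. B*, vol. 35, 2018.

[5] M. Yazdani-Kachoei, K. Sacha, and B. A. Malomed, "Temporal localization of optical waves supported by a copropagating quasiperiodic structure," arXiv:2410.21047, 2024.

[6] F. Huveneers, "Drastic fall-off of the thermal conductivity for disordered lattices in the limit of weak anharmonic interactions," *Nonlinearity*, vol. 26, 2013, arXiv:1203.3587.

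[7] H. Cong, Y. Shi, and W.-M. Wang, "Long-time Anderson localization for the nonlinear quasi-periodic Schrödinger equation on $\mathbb Z^d$," arXiv:2309.15706, 2023.

[8] K. S. Turitsyn, S. A. Derevyanko, I. V. Yurkevich, and S. K. Turitsyn, "Information capacity of optical fiber channels with zero average dispersion," *Phys. Rev. Lett.*, vol. 91, 203901, 2003.

[9] M. Sefidgaran and M. Yousefi, "Lower bound on the capacity of the continuous-space SSFM model of optical fiber," arXiv:2011.11341, 2020.

[10] M. I. Yousefi, G. Kramer, and F. R. Kschischang, "Upper bound on the capacity of the nonlinear Schrödinger channel," arXiv:1502.06455, 2015.

[11] H.-T. Yau, "Relative entropy and hydrodynamics of Ginzburg–Landau models," *Lett. Math. Phys.*, vol. 22, 1991.

[12] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

[13] A. Lapidoth, "On phase noise channels at high SNR," in *Proc. IEEE Inf. Theory Workshop*, 2002.
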